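\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}

\title{Singly Exponential Bounds on the Number of Critical Points\\ of a High-Dimensional Gaussian Mixture Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
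\maketitle

\begin{abstract}
The Pfaffian bounds for the number of critical points of a $k$-component Gaussian mixture in $\R^d$ contain the factor $2^{\binom{k-1}{2}}$. We remove this factor for high-dimensional mixtures that are not extremely close to degenerate. For $d\ge2k-3$ and unequal covariances we prove
\[
|\Crit(\Phi)|\le\bigl(dR\log(e/\delta)\bigr)^{Ck}.
\]
Here $C$ is absolute, $R$ bounds the parameters and the logarithms of the weight ratios, and $\delta$ is the distance of the means and precision matrices from an explicit algebraic set. For polynomially bounded $R$ this is $d^{O(k)}$ outside an exponentially small set of means and precisions. For a common covariance and affinely independent means we prove
\[
|\Crit(\Phi)|\le(624\kappa)^{2k}
\]
for all weights and all bandwidths, where $\kappa$ is the condition number of the scatter matrix of the whitened means. When $\kappa$ is bounded, the largest possible number of critical points is therefore $2^{\Theta(k)}$. The proofs use plurisubharmonic functions to compare the count for given weights with an average over complex weights.
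\end{abstract}

\noindent\textbf{Keywords:} Gaussian mixture; mode counting; critical points; plurisubharmonic functions; condition numbers.

\section{Introduction}\label{sec:intro}

A Gaussian mixture can be used to cluster data either through its components or through the local maxima of its density. The two resulting numbers of clusters may differ, and in dimension at least two the modes may outnumber the components. \citet{RL} showed that the critical points lie on a ridgeline manifold that does not depend on the weights. \citet{RR} deduced that two components in $\R^d$ give at most $d+1$ modes, and that this number is attained.

For general $d$ and $k$, \citet{AEH} used the fewnomial theory of \citet{Kh} to bound the number of nondegenerate critical points by $2^{d+\binom k2}(5+3d)^k$. \citet{Ng} lowered this to the minimum of
\begin{align*}
U_{\mathrm{het}}(d,k)&=2^{\,d+\binom{k-1}{2}}\bigl(d+2\min(d,k-1)+1\bigr)^{k-1},\\
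U_{\mathrm{aug}}(d,k)&=2^{\binom{k-1}{2}}(d+1)^k(2k-1)^{k-1},
\end{align*}
and obtained, for a common covariance, the dimension-free bound
\[
U_{\mathrm{aug,hom}}(k)=2^{\binom{k-1}{2}+1}(2k)^{k-1}.
\]
Subsequently \citet{AR} and \citet{Ok}, extending a homoscedastic argument of Wang, proved that the critical set is always finite. For three homoscedastic components, \citet{OK} bounded the number of modes by eight, and \citet{OkKo} proved the sharp bound four. None of these papers reduces the quadratic exponent $\binom{k-1}{2}$, which comes from eliminating the exponentials one at a time.

Complex analysis offers another route. \citet{HSW} count critical points of Gaussian sums by a Jensen-type inequality that requires a lower bound for the gradient on a complex sphere. Some extra information of this kind is necessary, since growth alone does not control the zeros of a holomorphic map in several variables \citep{CS}. Average numbers of zeros are easier to estimate; see \citet{Ka} for exponential sums. Our approach is to pass from an average over the weights to each individual weight vector. The tool is the classical fact that summing a plurisubharmonic function over the fibers of a finite map gives a plurisubharmonic function. The new step is the construction of suitable functions on the complex ridgeline. Our contributions are the following, where $C$ denotes an absolute constant.
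\begin{enumerate}[1.]
\item For $d\ge2k-3$ we prove the heteroscedastic bound $(dR\log(e/\delta))^{Ck}$ (Theorem~\ref{thm:het}). A small random perturbation of the means and precisions makes $\log(1/\delta)$ polynomial in $d$, and the bound then holds for all admissible weights at once (Corollary~\ref{cor:random}).
\item For a common covariance and affinely independent means we prove the bound
\[
U_{\mathrm{simp}}(k,\kappa)=(624\kappa)^{2k},
\]
with no restriction on the weights or the bandwidth (Theorem~\ref{thm:hom}).
\item In the same setting, when the diameter and the weight ratios are controlled, we show that the thickness of the simplex of means enters only through its logarithm (Corollary~\ref{cor:thin}).
\item We observe that the order $2^{O(k)}$ is optimal for bounded $\kappa$ (Proposition~\ref{prop:lower}).
\end{enumerate}
These bounds count degenerate critical points as well. In their range they replace the exponent $k^2/2$ by $O(k\log d)$ or $O(k)$. Unlike the bounds of \citet{Ng}, they depend on a condition number, and we do not improve the worst case over all mixtures.

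Section~\ref{sec:prelim} sets up the complex critical equations and the averaging lemma. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} describes what remains open. Appendix~\ref{app:external} states the external results we use, and Appendix~\ref{app:proofs} contains two deferred proofs.

\section{Notation and technical preliminaries}\label{sec:prelim}

\subsection{Basic definitions}

Let $k\ge2$ and $m=k-1$. Let $\Phi=\sum_{j=1}^k\alpha_j\phi_j$, where the weights $\alpha_j$ are positive and $\phi_j$ is the Gaussian density on $\R^d$ with mean $\mu_j$ and precision $A_j=\Sigma_j^{-1}$. We write $\Crit(\Phi)$ for the set of all real critical points. Put
\[
b_j(x)=A_j(\mu_j-x),\qquad q_i=\log(\phi_i/\phi_k),\qquad \ell_i=q_i+\log(\alpha_i/\alpha_k),
\]
for $j\le k$ and $i\le m$. These are polynomials, and we extend them to $\C^d$. The product $a^\top b$ is bilinear, and $\|\cdot\|$ is the Hermitian norm.

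A vector $z\in\C^m$ is always extended by $z_k=0$, and we use the norm
\[
|z|_0^2=\min_{t\in\C}\sum_{j=1}^k|z_j-t|^2=\sum_{j=1}^k|z_j-z_{\mathrm{av}}|^2,
\qquad z_{\mathrm{av}}=\frac1k\sum_{j=1}^kz_j .
\]
Then $|z_i|\le2|z|_0$, and $|z|_0\le\sqrt k$ on the open unit polydisc $\D^m$.

\subsection{The complex reduced system}

We complexify the reduced system of \citet{Ng}; compare also the ridgeline correspondence of \citet{AR}. For $y\in\C^m$, extended by $y_k=1$, set
\[
M(y)=\sum_{j=1}^ky_jA_j,\qquad X(y)=M(y)^{-1}\sum_{j=1}^ky_jA_j\mu_j .
\]
Let $\X\subseteq\C^m\times\C^d$ be the closure of the graph of $z\mapsto X(e^z)$ over the set where $\det M(e^z)\ne0$. By Theorem~\ref{thm:analytic}(a), $\X$ is an analytic set of pure dimension $m$. Its points satisfy
\begin{equation}\label{eq:ridge}
\sum_{j=1}^ke^{z_j}b_j(x)=0 .
\end{equation}
Define $F:\X\to\C^m$ by
\[
F(z,x)=z-\ell(x).
\]
Since $\nabla\Phi=\sum_j\alpha_j\phi_jb_j$, every $x\in\Crit(\Phi)$ gives a zero $(\ell(x),x)$ of $F$. We identify $x$ with this zero. The fiber $F^{-1}(\gamma)$ plays the same role for the complex weights $\alpha_ie^{\gamma_i}$.

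\subsection{An averaging lemma}

A function on an open subset of $\X$ is plurisubharmonic if it is locally the restriction of a plurisubharmonic function on the ambient space. Where $\X$ is a manifold, this is the usual notion.

\begin{definition}
A \emph{test function} is a continuous plurisubharmonic function $u\ge0$ on $F^{-1}(\D^m)$ such that $\Omega_u=\{u>0\}$ is a bounded subset of $\C^m\times\C^d$.
\end{definition}

\begin{lemma}\label{lem:average}
For every test function $u$,
\[
\sum_{a\in F^{-1}(0)}u(a)\le\pi^{-m}\int_{\D^m}\sum_{a\in F^{-1}(\gamma)}u(a)\,d\gamma .
\]
\end{lemma}

\begin{proof}
Let $\gamma\in\D^m$, and suppose that an irreducible component $Y$ of $F^{-1}(\gamma)$ meets $\Omega_u$. Since $Y$ is closed and $\Omega_u$ is bounded, $u$ attains a positive maximum on $Y$. By Theorem~\ref{thm:analytic}(b), $u$ is constant on $Y$. Hence $Y$ is compact, and so it is a point. Thus every point of $\Omega_u$ is isolated in its fiber.

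Fix $\varepsilon>0$, and let $U(\gamma)$ be the sum of $(u-\varepsilon)^+$ over $F^{-1}(\gamma)$, with multiplicities. The restriction of $F$ to $\{u\ge\varepsilon\}$ is proper over $\D^m$. A given fiber $F^{-1}(\gamma_0)$ therefore has finitely many points in this set. Choose disjoint neighborhoods of them as in Theorem~\ref{thm:analytic}(c). By properness, for $\gamma$ near $\gamma_0$ every point contributing to $U(\gamma)$ lies in one of these neighborhoods. Hence $U$ is plurisubharmonic on $\D^m$, and $U(0)\le\pi^{-m}\int_{\D^m}U$. The multiplicities equal one for almost every $\gamma$. Let $\varepsilon\downarrow0$.
\end{proof}

\section{Upper bounds on the number of critical points}\label{sec:upper}

We first estimate the average in Lemma~\ref{lem:average}, and then construct two test functions.

\subsection{A counting principle}

\begin{proposition}\label{prop:count}
Let $u$ be a test function. Suppose that $|z-z^0|_0\le L\sqrt k$ on $\Omega_u$ for some $z^0\in\C^m$ and $L\ge1$. Then
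\[
\sum_{x\in\Crit(\Phi)}u(x)\le B\,(26L)^{2m}\sup u,
\]
where $B=(2d)^m$ in general and $B=1$ in the homoscedastic case.
\end{proposition}

\begin{proof}
The part of $\X$ over $\{\det M(e^z)=0\}$ has dimension less than $m$, so its image under $F$ is null. Let $\Omega$ be the rest of $\Omega_u$, with coordinate $z$, and regard $\ell$ as a function of $z$. By Lemma~\ref{lem:average} and the area formula, it suffices to prove
\begin{equation}\label{eq:goal}
\pi^{-m}\int_\Omega|\det(I_m-D\ell)|^2\,dz\le B\,(26L)^{2m}.
\end{equation}
Expansion in principal minors and the Cauchy--Schwarz inequality give
\[
|\det(I_m-D\ell)|^2\le2^m\sum_{J\subseteq\{1,\dots,m\}}|\det(D\ell)_{JJ}|^2 .
\]
Fix $J$ and let $I$ be its complement. The minor $\det(D\ell)_{JJ}$ is the Jacobian of
\[
\Psi_J:\Omega\to(\C/2\pi\mathrm i\mathbb Z)^I\times\C^J,\qquad z\mapsto(z_I,\ell_J).
\]

We claim that each point has at most $B$ nondegenerate preimages under $\Psi_J$. First, $z\mapsto y=e^z$ is injective on $\Omega$. Indeed, two points with the same $y$ have the same $\ell$, so the coordinates of their difference lie in $2\pi\mathrm i\mathbb Z$ and have modulus less than $2$. Next, a value of $\Psi_J$ fixes $y_I$ and imposes equations $\ell_j(X(y))=t_j$ for $j\in J$. After multiplication by $(\det M(y))^2$, these are polynomial equations of degree at most $2d$. In the homoscedastic case, multiplication by $\sum_jy_j$ makes them linear. The claim follows from Theorem~\ref{thm:bezout}.

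It remains to bound the volume of $\Psi_J(\Omega)$. On $\Omega$ we have $|z-z^0|_0\le L\sqrt k$ and $|\ell-z^0|_0\le2L\sqrt k$. Let $v_n(r)$ be the volume of a ball of radius $r$ in $\R^n$. Comparison with a Gaussian integral gives
\[
v_n(t\sqrt k)\le e^{k/2}(2\pi t^2)^{n/2}.
\]
A $|\cdot|_0$-ball is the image of a Euclidean ball of the same radius under $\zeta\mapsto(\zeta_i-\zeta_k)_{i\le m}$. Any $n$ rows of this map have Gram determinant $n+1\le k$. Treating $\operatorname{Im}z_I$, $\re z_I$ and $\ell_J$ separately, we obtain
\[
\operatorname{vol}\Psi_J(\Omega)\le(2\pi)^{|I|}\cdot\sqrt k\,v_{|I|}(L\sqrt k)\cdot k\,v_{2|J|}(2L\sqrt k)\le k^{3/2}e^k(8\pi L^2)^m .
\]
The left side of \eqref{eq:goal} is thus at most $Bk^{3/2}e^k(32L^2)^m$. Since $k\le2^m$ and $k\le2m$, we have $k^{3/2}e^k\le21^m$. Finally, $21\cdot32<26^2$.
\end{proof}

\subsection{A heteroscedastic bound}

Suppose that $d\ge m$, and put $W_j(x)=\bigwedge_{i\ne j}b_i(x)\in\bigwedge^m\C^d$. Equation \eqref{eq:ridge} gives $W_j=\pm e^{z_j}W_k$ on $\X$. The exponentials $e^{z_j}$ are thus ratios of polynomials in $x$, and this yields our first test function.

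\begin{proposition}[A growth criterion]\label{prop:growth}
Let $d\ge m$, $K\ge2$ and $\Lambda\ge k\log(kK)$. Suppose that
\begin{enumerate}[(a)]
\item $\max_j\|b_j(x)\|\le K(1+\max_i|q_i(x)|)$ for every $(z,x)\in\X$;
\item $\max_j\|W_j(x)\|\ge K^{-m}$ for every $x\in\Crit(\Phi)$;
\item $|\log(\alpha_i/\alpha_k)|\le\Lambda$ and $|q_i(x)|\le\Lambda$ for every $i$ and every $x\in\Crit(\Phi)$.
\end{enumerate}
Then $|\Crit(\Phi)|\le8(2dk)^m(832\Lambda)^{2m}$.
\end{proposition}

\begin{proof}
Put $\rho=32k\Lambda$ and consider the plurisubharmonic function
\[
\psi(z,x)=\sum_{j=1}^k\log\|W_j(x)\|+\frac1{2\rho}\re\sum_{j=1}^k(z_j-z_{\mathrm{av}})^2 .
\]
Write $a=\re z$ and $a_{\max}=\max_{j\le k}a_j$. On $\X$ we have $\|W_j\|=e^{a_j}\|W_k\|$, and therefore
\begin{equation}\label{eq:psi}
\psi=k\log\max_j\|W_j\|-\sum_{j=1}^k(a_{\max}-a_j)+\frac{2|a|_0^2-|z|_0^2}{2\rho}.
\end{equation}
At a critical point, $z$ is real and $|z_i|\le2\Lambda$ by (c). In particular $|z|_0<\rho$, and (b) gives
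\[
\psi\ge-km\log K-4k\Lambda\ge-5k\Lambda .
\]

Now take any point of $F^{-1}(\D^m)$ with $|z|_0\le\rho$. Then
\[
\sum_j(a_{\max}-a_j)\ge|a|_0\ge|a|_0^2/\rho .
\]
Also $1+|q_i(x)|\le2+2\rho+\Lambda\le3\rho$, so (a) and Hadamard's inequality give $\|W_j\|\le(3K\rho)^m$. Since $\Lambda/k\ge\log(2k)\ge\log4$,
\[
\log(3\rho)=\log96+2\log k+\log(\Lambda/k)\le7\Lambda/k .
\]
Substitution in \eqref{eq:psi} yields
\[
\psi\le8k\Lambda-\frac{|z|_0^2}{2\rho}.
\]
In particular, $\psi\le-8k\Lambda$ where $|z|_0=\rho$.

On $F^{-1}(\D^m)$, let $u=(\psi+7k\Lambda)^+$ where $|z|_0<\rho$, and let $u=0$ elsewhere. By upper semicontinuity of $\psi$, the function $u$ vanishes near every point with $|z|_0=\rho$. It is therefore continuous and plurisubharmonic. On $\Omega_u$ the variable $z$ is bounded, and so is $x$ by (a). Thus $u$ is a test function. It is at most $15k\Lambda$ everywhere and at least $2k\Lambda$ on $\Crit(\Phi)$. Apply Proposition~\ref{prop:count} with $z^0=0$ and $L=32\sqrt k\,\Lambda$.
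\end{proof}

We next express the hypotheses in terms of the parameters. Let $\vartheta\in\R^N$, with $N=kd(d+3)/2$, list the entries of the means and the upper triangular entries of the precisions. For $R\ge2$, call $\vartheta$ \emph{$R$-bounded} if $\|\mu_j\|\le R$ and $R^{-1}I_d\preceq A_j\preceq RI_d$ for all $j$.

\begin{definition}
The \emph{exceptional set} $\E\subseteq\C^N$ is the Zariski closure of the set of complex parameters satisfying one of the following conditions.
\begin{enumerate}
\item[(E1)] There are nonzero $p\in\C^k$ and $v\in\C^d$ with $\sum_jp_jA_jv=0$ and $v^\top A_1v=\dots=v^\top A_kv$.
\item[(E2)] All $A_j$ are invertible, and $b_1(x),\dots,b_k(x)$ have rank at most $k-2$ for some $x\in\C^d$.
\end{enumerate}
We write $\delta=\delta(\vartheta)$ for the minimum of $1$ and the $\ell^1$-distance from $\vartheta$ to $\E$.
\end{definition}

\begin{lemma}\label{lem:distance}
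There is an absolute constant $C_1$ with the following property. If $d\ge m$ and $\vartheta\notin\E$ is $R$-bounded, then conditions (a) and (b) of Proposition~\ref{prop:growth} hold, for all weights, with $K=(dR)^{C_1}\delta^{-2}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:distance}.
\end{proof}

\begin{lemma}\label{lem:small}
Let $d\ge2k-3$. Then $\E\ne\C^N$. If the coordinates of $\vartheta$ are independent real random variables with densities at most $1/\sigma$, then
\[
\Pr(\delta\le t)\le e^{C_2d^4}\,t/\sigma\qquad(0<t<1),
\]
where $C_2$ is absolute.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\begin{theorem}[Heteroscedastic bound]\label{thm:het}
There is an absolute constant $C$ with the following property. Let $d\ge2k-3$, and let $\vartheta\notin\E$ be $R$-bounded. For all weights with $\max_{i,j}\alpha_i/\alpha_j\le e^R$,
\[
|\Crit(\Phi)|\le\bigl(dR\log(e/\delta)\bigr)^{Ck}.
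\]
\end{theorem}

\begin{proof}
A critical point equals $X(y)$ for a positive vector $y$, so its norm is at most $R^3$. The coefficients of $q_i$ are bounded by a fixed power of $dR$, and hence so is $|q_i|$ on $\Crit(\Phi)$. Also $k\le d+1$. By Lemma~\ref{lem:distance}, Proposition~\ref{prop:growth} applies with $\Lambda=(dR)^{C'}\log(e/\delta)$ for an absolute constant $C'$.
\end{proof}

\begin{corollary}\label{cor:random}
Let $d\ge2k-3$ and $0<\sigma,\varepsilon<1$. Suppose that $\vartheta$ is almost surely $R$-bounded and has independent coordinates with densities at most $1/\sigma$. With probability at least $1-\varepsilon$,
\[
|\Crit(\Phi)|\le\Bigl(dR\log\frac e{\sigma\varepsilon}\Bigr)^{Ck}
\]
simultaneously for all weights with $\max_{i,j}\alpha_i/\alpha_j\le e^R$. Here $C$ is absolute.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:small} with $t=\sigma\varepsilon e^{-C_2d^4}$, and then Theorem~\ref{thm:het}.
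\end{proof}

For example, $R=d^{O(1)}$ and $\sigma=\varepsilon=e^{-d}$ give the bound $d^{O(k)}$.

\subsection{Homoscedastic bounds}

Suppose now that all covariances equal $\Sigma$ and that the means are affinely independent. The critical equation reads $x=\sum_jp_j\mu_j$ with $p_j=\alpha_j\phi_j(x)/\Phi(x)$, so all critical points lie in the convex hull of the means. We whiten by $\Sigma^{-1/2}$, translate, and restrict to the affine hull. Thus we may assume that
\[
\Sigma=I_m,\qquad d=m,\qquad \sum_j\mu_j=0 .
\]
Let $s$ and $\kappa s$ be the smallest and largest eigenvalues of the scatter matrix $S=\sum_j\mu_j\mu_j^\top$. The number $\kappa\ge1$ depends only on the shape of the whitened simplex. In particular, it does not change when $\Sigma$ is replaced by $h^2\Sigma$.

Let $T:\C^m\to\C^m$ be the inverse of the map $\theta\mapsto((\mu_i-\mu_k)^\top\theta)_{i\le m}$. Then
\begin{equation}\label{eq:T}
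T(\ell(x)-\ell(x'))=x-x',\qquad s\|Tz\|^2\le|z|_0^2\le\kappa s\|Tz\|^2 .
\end{equation}
The Gram matrix of the means has the same nonzero eigenvalues as $S$, and its kernel consists of the constant vectors. Hence
\begin{equation}\label{eq:gram}
s\|c\|^2\le\Bigl\|\sum_jc_j\mu_j\Bigr\|^2\qquad\text{for } c\in\C^k\text{ with }\sum_jc_j=0 .
\end{equation}
By \eqref{eq:ridge} and affine independence, $\sum_je^{z_j}$ does not vanish on $\X$. So $\X$ is a manifold with coordinate $z$, on which
\[
x=\sum_jp_j\mu_j,\qquad p_j=\frac{e^{z_j}}{\sum_ie^{z_i}}\ne0 .
\]

\begin{lemma}\label{lem:psh}
For every $z^0\in\C^m$, the function
\[
\varphi=8\Bigl(\sum_j|p_j|-1\Bigr)+\|TF\|^2-\|T(z-z^0)\|^2
\]
is plurisubharmonic on $\X$.
\end{lemma}

\begin{proof}
Let $\zeta\in\C^m$ be a tangent vector. Put $\theta=T\zeta$ and $v_j=\zeta_j-\sum_ip_i\zeta_i$. The derivative of $p_j$ along $\zeta$ is $p_jv_j$, so the derivative of $TF$ is
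\[
\eta=\theta-\sum_jp_jv_j\mu_j .
\]
Now $\sum_jp_jv_j=0$, and $\mu_j^\top\theta-v_j$ does not depend on $j$. Since the means are real,
\[
\|\theta\|^2=\bar\theta^\top\eta+\sum_jp_jv_j\,\overline{\mu_j^\top\theta}=\bar\theta^\top\eta+\sum_jp_j|v_j|^2 .
\]
Using $2|\bar\theta^\top\eta|\le\|\theta\|^2+\|\eta\|^2$, we obtain
\[
2\sum_j|p_j||v_j|^2+\|\eta\|^2-\|\theta\|^2\ge0 .
\]
The Levi form of $|p_j|$ at $\zeta$ is $\frac14|p_j||v_j|^2$, so the left side is the Levi form of $\varphi$.
\end{proof}

The function $\varphi$ counts critical points near a chosen center. The next lemma shows that few centers are needed.

\begin{lemma}\label{lem:classes}
The set $\Crit(\Phi)$ can be partitioned into at most $9\kappa k2^k$ classes so that any two points $x,x'$ of one class satisfy $s\|x-x'\|^2\le24\kappa k$.
\end{lemma}

\begin{proof}
First group the critical points according to the set $H=\{j:p_j\ge2/s\}$. Let $x,x'$ have the same set $H$. Write $\log(p_j/p_j')=g_j+t$ with $\sum_jg_j=0$. Then $g_j=\mu_j^\top(x-x')$, so $\|g\|^2\le\kappa s\|x-x'\|^2$. As $p$ and $p'$ are probability vectors, the numbers $g_j+t$ cannot all be positive or all be negative. Hence $|t|\le\|g\|$. We also have
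\[
\|x-x'\|^2=\sum_j(p_j-p_j')\log(p_j/p_j').
\]
A term with $j\in H$ is at most $\frac s2(p_j-p_j')^2$. By \eqref{eq:gram}, these terms total at most $\frac12\|x-x'\|^2$. A term with $j\notin H$ is at most $\frac2s|g_j+t|$. Therefore
\begin{equation}\label{eq:class}
\kappa^{-1}\|g\|^2\le s\|x-x'\|^2\le4\bigl(\sqrt k\,\|g\|+k|t|\bigr).
\end{equation}
It follows that $|t|\le\|g\|\le8\kappa k$.

The number $t$ is the difference between the values of $k^{-1}\sum_j\log p_j$ at $x$ and at $x'$. We can thus split each group into at most $8\kappa k+1\le9\kappa k$ classes within which $|t|\le1$. In one class, \eqref{eq:class} gives first $\|g\|\le5\kappa\sqrt k$ and then $s\|x-x'\|^2\le24\kappa k$.
\end{proof}

\begin{theorem}[A bound for all weights and bandwidths]\label{thm:hom}
Every homoscedastic Gaussian mixture with $k\ge2$ affinely independent means satisfies
\[
|\Crit(\Phi)|\le U_{\mathrm{simp}}(k,\kappa)=(624\kappa)^{2k}.
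\]
\end{theorem}

\begin{proof}
Fix a class from Lemma~\ref{lem:classes} and a point $x^0$ in it, with associated vectors $z^0$ and $p^0$. On $F^{-1}(\D^m)$ define
\[
u=\Bigl(\frac sk\varphi+25\kappa\Bigr)^+,\qquad r=\sqrt{s/k}\,\|T(z-z^0)\| .
\]
By \eqref{eq:T}, $\|TF\|^2\le k/s$ and $x-x^0=T(z-z^0)-TF$. Thus $\|x-x^0\|\le\sqrt{k/s}\,(r+1)$. Since $p^0$ is a probability vector, \eqref{eq:gram} gives
\[
\sum_j|p_j|-1\le\sqrt k\,\|p-p^0\|\le\frac ks(r+1).
\]
Consequently
\[
\frac sk\varphi\le8(r+1)+1-r^2=25-(r-4)^2 .
\]
It follows that $u\le50\kappa$, and that $r\le4+\sqrt{50\kappa}\le12\sqrt\kappa$ on $\Omega_u$. In particular $\Omega_u$ is bounded, so $u$ is a test function by Lemma~\ref{lem:psh}. By \eqref{eq:T}, $|z-z^0|_0\le12\kappa\sqrt k$ on $\Omega_u$.

At a critical point, $\varphi=-\|x-x^0\|^2$. Hence $u\ge\kappa$ on the chosen class, and Proposition~\ref{prop:count} bounds its size by $50(312\kappa)^{2m}$. Summing over the classes and using $k\le2^{k-1}$, we obtain
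\[
|\Crit(\Phi)|\le450\kappa k2^k(312\kappa)^{2k-2}\le(624\kappa)^{2k}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:gauss}
Let $d\ge4k$, and draw the means independently from the standard Gaussian distribution on $\R^d$. With probability at least $1-2e^{-d/32}$, every mixture with these means and common covariance $h^2I_d$ has at most $U_{\mathrm{simp}}(k,49)$ critical points, for all weights and all $h>0$.
\end{corollary}

\begin{proof}
The scatter matrix of the centered means has the law of $GG^\top$ for a standard Gaussian $d\times m$ matrix $G$. Apply Theorem~\ref{thm:singular} with $t=\sqrt d/4$. The singular values of $G$ then lie in $[\sqrt d/4,7\sqrt d/4]$, so $\kappa\le49$.
\end{proof}

For very thin simplices the growth criterion gives more.

\begin{corollary}[Thin simplices]\label{cor:thin}
Let $\Phi$ be homoscedastic with affinely independent means, and let $R\ge2$. If the whitened means have diameter at most $R$ and $\max_{i,j}\alpha_i/\alpha_j\le e^R$, then
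\[
|\Crit(\Phi)|\le\bigl(kR\log(e+1/s)\bigr)^{Ck}
\]
for an absolute constant $C$.
\end{corollary}

\begin{proof}
We have $b_j=\mu_j-x$ and $q_i=(\mu_i-\mu_k)^\top x-\frac12(\|\mu_i\|^2-\|\mu_k\|^2)$. By \eqref{eq:T}, $\|x\|\le\sqrt{k/s}\,(R^2+\max_i|q_i|)$. So condition (a) of Proposition~\ref{prop:growth} holds with $K=R+R^2\sqrt{k/s}$.

The matrix with columns $(\mu_j-x,1)$ has determinant $\pm\sqrt{k\det S}$. Expansion along its last row gives $\max_j\|W_j\|\ge k^{-1/2}s^{m/2}\ge K^{-m}$, which is (b). Finally, $|q_i|\le R^2$ on the convex hull of the means. We may therefore take $\Lambda=R^2+k\log(kK)$.
\end{proof}

\begin{remark}
Suppose that the whitened means lie in $Q^{-1}\mathbb Z^d$, for an integer $Q\ge1$, before they are translated. The Gram determinant of the vectors $\mu_i-\mu_k$ equals $k\det S$ and is at least $Q^{-2m}$. Each eigenvalue of $S$ is at most $kR^2$. Corollary~\ref{cor:thin} then gives $(kR\log(eQ))^{O(k)}$, with no genericity assumption beyond affine independence.
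\end{remark}

\subsection{A comparison with the Pfaffian bounds}

The bounds $U_{\mathrm{het}}$, $U_{\mathrm{aug}}$ and $U_{\mathrm{aug,hom}}$ all exceed $2^{\binom{k-1}{2}}$. Theorem~\ref{thm:het} gives $2^{O(k\log k)}$ when $d$, $R$ and $\log(1/\delta)$ are polynomial in $k$. It still gives $2^{o(k^2)}$ when these quantities are $2^{o(k)}$, which allows $\delta$ to be almost doubly exponentially small. Likewise, Theorem~\ref{thm:hom} gives $2^{o(k^2)}$ whenever $\kappa=2^{o(k)}$. We have not optimized the constants, and Table~\ref{tab:compare} shows that the Pfaffian bound remains smaller for small $k$.

\begin{table}[htbp]
\centering
\caption{Base-two logarithms of the homoscedastic bounds, rounded to integers.}\label{tab:compare}
\begin{tabular}{lrrrr}
\toprule
$k$&10&30&100&1000\\
\midrule
$U_{\mathrm{aug,hom}}(k)$&76&578&5609&509457\\
$U_{\mathrm{simp}}(k,1)$&186&557&1857&18571\\
$U_{\mathrm{simp}}(k,49)$&298&894&2980&29800\\
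\bottomrule
\end{tabular}
\end{table}

\section{A lower bound on the number of critical points}\label{sec:lower}

The regular simplex shows that the order of growth in Theorem~\ref{thm:hom} cannot be improved. Its critical equations are the mean-field equations of the Potts model \citep{EW}, and the calculation below is standard.

\begin{proposition}\label{prop:lower}
Fix $\kappa_0\ge1$ and let $d\ge k-1$. Among homoscedastic mixtures in $\R^d$ with $k$ affinely independent means and $\kappa\le\kappa_0$, the largest number of critical points lies between $2^k-1$ and $(624\kappa_0)^{2k}$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{thm:hom}. For the lower bound, take equal weights, identity covariance, and means $ae_1,\dots,ae_k$ with $a^2>k$, and embed their affine hull isometrically in $\R^d$. Then $\kappa=1$. The critical points correspond to the probability vectors $p$ with $p_j$ proportional to $e^{a^2p_j}$. The uniform vector is one solution.

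Let $H$ be a set of $n$ indices, where $1\le n<k$. The right side of
\[
t=\frac{e^{a^2t}-1}{ne^{a^2t}+k-n}
\]
is bounded for $t\ge0$, and it vanishes at $0$ with slope $a^2/k>1$. So the equation has a root $t>0$. The probability vector proportional to $e^{a^2t}$ on $H$ and to $1$ off $H$ is then a solution. Distinct sets $H$ give distinct solutions.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In high dimension, and for parameters of polynomial size, the quadratic exponent in the Pfaffian bounds can be needed only extremely close to an algebraic set of means and precisions. For a common covariance and a well-shaped simplex of means, the largest number of critical points is $2^{\Theta(k)}$, and the upper bound is uniform in the weights and the bandwidth. Every upper bound above also bounds the number of modes.

We do not know whether a bound $(dk)^{O(k)}$ holds for every Gaussian mixture. Both test functions rely on recovering the ratios $e^{z_j}$ from the point $x$ through \eqref{eq:ridge}. This is impossible when $k>d+1$, and it becomes ill-conditioned near degenerate parameters. Removing the dependence on $\delta$ and $\kappa$ would require a further idea.

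\appendix

\section{External results}\label{app:external}

Theorem~\ref{thm:analytic} collects classical facts on analytic sets; see \citet{Ch} and \citet{De}. Theorem~\ref{thm:bezout} is the form of B\'ezout's inequality in \citet{He}. Theorem~\ref{thm:singular} is from \citet[Theorem~II.13]{DS}.

\begin{theorem}[Analytic sets]\label{thm:analytic}
Let $Y,Z$ be analytic subsets of $\C^n$.
\begin{enumerate}[(a)]
\item The closure of $Y\setminus Z$ is the union of the irreducible components of $Y$ not contained in $Z$.
\item If $Y$ is irreducible, a plurisubharmonic function attaining its maximum on $Y$ is constant. If $Y$ is compact, it is finite.
\item Let $Y$ have pure dimension $m$, let $F:Y\to\C^m$ be holomorphic, and let $a$ be isolated in its fiber. Then $F$ restricts to a finite branched covering between arbitrarily small neighborhoods of $a$ and $F(a)$. The sum of a continuous plurisubharmonic function over the fibers of this covering, with multiplicities, is continuous and plurisubharmonic.
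\end{enumerate}
\end{theorem}

\begin{theorem}[B\'ezout's inequality]\label{thm:bezout}
The degrees of the irreducible components of the common zero set in $\C^n$ of $r$ polynomials of degree at most $\Delta\ge1$ sum to at most $\Delta^r$. The closure of a linear image of an irreducible variety has degree at most that of the variety. A proper irreducible subvariety of $\C^n$ lies in a hypersurface of no larger degree.
\end{theorem}

\begin{theorem}[Gaussian matrices]\label{thm:singular}
Let $d\ge m$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $d\times m$ matrix lie in $[\sqrt d-\sqrt m-t,\sqrt d+\sqrt m+t]$.
\end{theorem}

\section{Deferred proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:distance}}\label{app:distance}

\begin{proof}
Write $a\lesssim b$ if $a\le(dR)^Cb$ for an absolute constant $C$.

For condition (a), it suffices to show that $\|x\|\lesssim\delta^{-2}$ whenever $(z,x)\in\X$ and $\|x\|\ge\max(1,\max_i|q_i(x)|)$. Put $v=x/\|x\|$ and $\tau=\|x\|^{-1/2}\le1$. Let $p$ be a unit vector proportional to $(e^{z_j})_{j\le k}$. From \eqref{eq:ridge} and the bound on $q_i(x)$,
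\[
\Bigl\|\sum_jp_jA_jv\Bigr\|\lesssim\tau^2,\qquad |v^\top(A_i-A_k)v|\lesssim\tau^2 .
\]
With $c=v^\top A_kv$, these estimates give $|c\sum_jp_j|\lesssim\tau^2$.

If $|\sum_jp_j|\le\tau/2$, let $p'$ be the orthogonal projection of $p$ onto the vectors with zero sum, and let $c'=c$. Otherwise $|c|\lesssim\tau$, and we let $p'=p$ and $c'=0$. In both cases
\[
c'\sum_jp_j'=0,\qquad\|p-p'\|\le\tau/2,\qquad|c-c'|\lesssim\tau .
\]
Set $A_j'=A_j+(c'-v^\top A_jv)\bar v\bar v^\top$. Then $v^\top A_j'v=c'$ for all $j$, and $\|A_j'-A_j\|\lesssim\tau$. The vector $w=\sum_jp_j'A_j'v$ satisfies $v^\top w=0$ and $\|w\|\lesssim\tau$.

Choose $j$ with $|p_j'|\ge1/(2\sqrt k)$, and subtract the symmetric matrix $(w\bar v^\top+\bar vw^\top)/p_j'$ from $A_j'$. This matrix sends $v$ to $w/p_j'$, and its quadratic form vanishes at $v$. The resulting parameter satisfies (E1) with the vectors $p'$ and $v$. Hence $\delta\lesssim\tau$, that is, $\|x\|\lesssim\delta^{-2}$.

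For condition (b), let $x\in\Crit(\Phi)$. The matrix with columns $b_j(x)$ has rank at most $m$. Let $\sigma_1\ge\dots\ge\sigma_m$ be its leading singular values. Adding a suitable matrix $E$ of norm $\sigma_m$, with columns $E_j$, lowers the rank to at most $k-2$. Replacing each $\mu_j$ by $\mu_j+A_j^{-1}E_j$ therefore gives a parameter satisfying (E2). Thus $\delta\lesssim\sigma_m$. The Cauchy--Binet formula gives $\sum_j\|W_j(x)\|^2=\sigma_1^2\cdots\sigma_m^2$, so $\max_j\|W_j(x)\|\ge k^{-1/2}\sigma_m^m$. This is at least $K^{-m}$ when $C_1$ is large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}

\begin{proof}
We first count dimensions. Fix nonzero $p$ and $v$. The vectors $A_1v,\dots,A_kv$ range over all of $(\C^d)^k$, and (E1) imposes $d+m$ linear conditions on them. A dependence among these conditions is an identity $p\otimes\eta=c\otimes v$ with $\sum_jc_j=0$. Their rank is therefore $d+m$ if $\sum_jp_j\ne0$, and $d+m-1$ otherwise. The corresponding projective pairs $(p,v)$ form sets of dimensions $d+m-1$ and $d+m-2$. So (E1) defines a constructible set of codimension at least one.

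For fixed $x$ and invertible $A_j$, the means correspond bijectively to the $d\times k$ matrices with columns $b_j(x)$. The matrices of rank at most $k-2$ have codimension $2(d-k+2)$. Letting $x$ vary leaves codimension at least $d-2k+4\ge1$. Hence $\E\ne\C^N$.

Next we bound the degree. Condition (E1) consists of $d+m\le2d$ equations of degree at most three in $(\vartheta,p,v)$. Condition (E2) is expressed by the $2d$ cubic equations $\sum_jp_jb_j(x)=\sum_jp_j'b_j(x)=0$, with $p$ and $p'$ independent. In each case, keep the irreducible components that meet the stated open conditions and project them to $\C^N$. By Theorem~\ref{thm:bezout}, some nonzero polynomial $f$ of degree $\Delta\le2\cdot9^d$ vanishes on $\E$.

Let $g$ be a nonzero partial derivative of $f$ of any order, including $f$ itself, and fix $i\le N$. Condition on all coordinates except $\vartheta_i$. Almost surely, $g$ is then a nonzero polynomial in $\vartheta_i$ with at most $\Delta$ roots. The inequality $|\partial_ig|>|g|/(2t)$ forces $\vartheta_i$ to lie within $2t\Delta$ of a root, so it has probability at most $4t\Delta^2/\sigma$. There are at most $N(\Delta+1)^N$ pairs $(g,i)$. Outside an event of probability at most
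\[
4N(\Delta+1)^{N+2}\,t/\sigma\le e^{C_2d^4}\,t/\sigma,
\]
we therefore have $f(\vartheta)\ne0$ and, by induction on the order, $|\partial^\beta f(\vartheta)|\le(2t)^{-|\beta|}|f(\vartheta)|$ for every multi-index $\beta$. For complex $h$ with $\|h\|_1\le t$, Taylor's formula then gives
\[
|f(\vartheta+h)-f(\vartheta)|\le(e^{1/2}-1)|f(\vartheta)|<|f(\vartheta)| .
\]
So $f$ has no zero within distance $t$ of $\vartheta$, and $\delta>t$.
\end{proof}

\end{document}
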